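# Uniform consistency of simplicial similarity: a short proof by dilation

Claude

*Autonomous unpublished manuscript*

**Abstract**

López and Romo (2010) proved that, for an absolutely continuous distribution, the sample simplicial similarity converges almost surely, uniformly in one of its two arguments. This note gives a short proof under the same hypothesis. A small dilation of a nondegenerate simplex covers all nearby simplices, and it barely changes the law of a random simplex. These two facts reduce the theorem to the strong law of large numbers for the frequencies of cubes, and they give uniformity in both arguments. Earlier proofs are reviewed first. The definitions and the proof follow, and then an application to the smoothed similarity used in clustering, under a finite second moment.

**Keywords:** Simplicial depth; Simplicial similarity; Uniform consistency.

## 1 INTRODUCTION

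Random simplices describe the position of points relative to a multivariate distribution. A point is central when a random simplex is likely to cover it, and two points are similar when it is likely to cover both. In practice these probabilities are estimated from a sample and evaluated at points of that same sample, so their convergence needs to be uniform.

In López and Romo (2010) the probability of covering both points is called the simplicial similarity $SS(x,y;F)$, and its sample version is denoted by $SS_n(x,y)$. Their main result, Theorem 12, states that if $F$ is absolutely continuous on $\mathbb{R}^d$ and $y$ is fixed, then

$$\sup_{x\in\mathbb{R}^d}|SS_n(x,y)-SS(x,y;F)|\xrightarrow[n\to\infty]{a.s.}0. \tag{1}$$

Their proof studies what happens when $x$ moves. Here the points stay where they are and the simplex is dilated. The resulting error terms do not involve the points, so uniformity needs no separate argument. The only probabilistic limit theorem required is the strong law for Bernoulli variables.

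Section 2 describes the earlier proofs and what is borrowed from them. Section 3 sets the notation. Section 4 contains two lemmas on dilations and the proof of (1). Section 5 treats the estimator used in clustering, and Section 6 concludes.

## 2 Statistical depth

The simplicial depth of Liu (1990) is the diagonal case $SS(x,x;F)$, and the known methods for (1) come from the study of depth functions. There are four main ones.

1. Equicontinuity: This is the method of Liu (1990), followed by López and Romo (2010). The latter combine continuity of the population function, a tail estimate, an equicontinuity lemma, a grid of points $x$, a fourth-moment bound for U-statistics and the Borel-Cantelli lemma. Their equicontinuity lemma itself invokes the Glivenko-Cantelli theorem for convex sets (Ranga Rao (1962)).

2. Replacement of one vertex at a time: In Dümbgen (1992) the error of the depth is bounded by the error of the empirical measure over intersections of halfspaces. A uniform law of large numbers for that class then finishes the proof. Combined with Ranga Rao's theorem, this device can also give the uniformity over sets in Theorem 6 below, so the contribution of this note is the proof rather than that extension.

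3. U-processes: Arcones and Giné (1993) obtain uniform consistency of the depth from their theory of U-processes indexed by Vapnik-Chervonenkis classes. This method and the previous one cover arbitrary $F$, which the present proof does not.

4. Bracketing and uniformity classes: The criteria of Blum (1955), Billingsley and Topsøe (1967) and DeHardt (1971) ask, in essence, that little mass lie near the boundaries of the sets involved, uniformly over the class. See Cholaquidis, Fraiman and Moreno (2020) for an application to another depth. For (1), the routine verification shows that each $x$ almost surely avoids the boundary of the simplex, treats distant $x$, and extracts a finite subcover. One then applies the strong law for U-statistics, or the Billingsley-Topsøe theorem.

The first three methods rest on another uniform law of large numbers. The proof below is closest to the fourth, from which it takes the approximation of a set by cells of a grid. It replaces the analysis of boundaries, tails and subcovers by one dilation, and it uses neither a general criterion nor a limit theorem for U-statistics.

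The summation over cells is the argument of Scheffé (1947), and Lemmas 3 and 4 are standard kinds of facts from convexity and integration. Simplices dilated about their centroids appear in Francisci, Nieto-Reyes and Agostinelli (2019), where they define a new depth whose consistency is deduced from Arcones and Giné (1993). To my knowledge, the dilation has not previously served to prove consistency.

## 3 Simplicial similarity

Distributions are identified with probability measures. Let $E=(\mathbb{R}^d)^{d+1}$. For $v=(v_1,\ldots,v_{d+1})\in E$, let $S[v]$ be the convex hull of the $v_i$, and let $h_v(u)=\max_i\langle u,v_i\rangle$ be its support function. Since $S[v]$ is the intersection of the closed halfspaces containing it,

$$x\in S[v]\iff \langle u,x\rangle\le h_v(u)\ \text{ for every unit vector } u. \tag{2}$$

In particular, $A_K=\{v\in E: K\subseteq S[v]\}$ is closed for every $K\subseteq\mathbb{R}^d$.

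**Definition 1** *Let $X_1,X_2,\ldots$ be independent with distribution $F$, and let $F^{d+1}$ be the product measure on $E$. For $K\subseteq\mathbb{R}^d$ and $n\ge d+1$, set*

$$SS(K;F)=F^{d+1}(A_K),\qquad SS_n(K)=\binom{n}{d+1}^{-1}\sum_{1\le i_1<\cdots<i_{d+1}\le n}I\left(K\subseteq S[X_{i_1},\ldots,X_{i_{d+1}}]\right).$$

*The similarities $SS(x,y;F)$ and $SS_n(x,y)$ are the case $K=\{x,y\}$.*

**Remark 2** *If $F_n$ is the empirical distribution, then for every $K$,*

$$|SS_n(K)-SS(K;F_n)|\le \frac{d(d+1)}{2n}.$$

Indeed, fix the sample and draw $d+1$ indices from $\{1,\ldots,n\}$ uniformly with replacement. The corresponding simplex covers $K$ with probability $SS(K;F_n)$. Conditionally on the indices being distinct, it does so with probability $SS_n(K)$. The two differ by at most the probability of a repeated index, which is at most $\binom{d+1}{2}/n$.

## 4 PROPERTIES

In this section $F$ is absolutely continuous, so $\mu=F^{d+1}$ has a density $f$ on $E$.

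### 4.1 Dilation properties

For $v\in E$ with centroid $\bar v=\frac1{d+1}\sum_i v_i$, and for $t>0$, define

$$T_tv=\big(\bar v+t(v_i-\bar v)\big)_{i=1}^{d+1},\qquad \rho(v)=\min_{\|u\|=1}\max_i\,\langle u,v_i-\bar v\rangle .$$

Thus $T_t$ dilates the simplex about its centroid, and the continuous function $\rho$ is the distance from the centroid to the boundary. The numbers $\langle u,v_i-\bar v\rangle$ sum to zero, so $\rho(v)>0$ unless all the $v_i$ lie in one hyperplane. Such tuples form a Lebesgue null set, and hence

$$\mu(\rho<r)\to0\quad\text{as } r\downarrow0. \tag{3}$$

**Lemma 3** *Let $v,w\in E$ and $0<\varepsilon<1$. If $\|w_i-v_i\|\le\varepsilon\rho(v)$ for all $i$, then*

$$S[T_{1-\varepsilon}v]\subseteq S[w]\subseteq S[T_{1+\varepsilon}v].$$

**Proof.** Move the origin to $\bar v$, so that $T_tv=tv$. For every unit vector $u$ we have $|h_w(u)-h_v(u)|\le\varepsilon\rho(v)\le\varepsilon h_v(u)$. Therefore $h_{(1-\varepsilon)v}\le h_w\le h_{(1+\varepsilon)v}$, and (2) gives the inclusions. ■

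**Lemma 4** *As $t\to1$,*

$$\delta(t):=\sup_{C\subseteq E\ \mathrm{Borel}}|\mu(T_t^{-1}C)-\mu(C)|\to0 .$$

**Proof.** The map $T_t$ is linear and invertible, and it tends to the identity. The measure $C\mapsto\mu(T_t^{-1}C)$ has density $L_tf=|\det T_t|^{-1}f\circ T_t^{-1}$, and $L_t$ is a linear isometry of $L^1(E)$. For any continuous $g$ with compact support,

$$\delta(t)\le\|L_tf-f\|_1\le2\|f-g\|_1+\|L_tg-g\|_1 .$$

The last term tends to zero by dominated convergence, and such functions $g$ are dense in $L^1(E)$. ■

### 4.2 Continuity and asymptotic properties

The dilation first recovers, in a uniform version, the continuity theorem of López and Romo (2010, Theorem 6). This result is not needed for consistency.

**Proposition 5** *If $F$ is absolutely continuous, then $SS(\cdot,\cdot\,;F)$ is uniformly continuous on $\mathbb{R}^d\times\mathbb{R}^d$.*

**Proof.** Let $\|x-x'\|\le r$ and $\|y-y'\|\le r$. If $x,y\in S[v]$ and $\varepsilon\rho(v)\ge r$, then $x',y'\in S[T_{1+\varepsilon}v]$. This follows from (2), because with the origin at $\bar v$ we have $h_v(u)+r\le(1+\varepsilon)h_v(u)$ for unit $u$. Hence

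$$SS(x,y;F)\le SS(x',y';F)+\delta(1+\varepsilon)+\mu(\varepsilon\rho<r).$$

The same holds with the two pairs exchanged. Choose $\varepsilon$ by Lemma 4 and then $r$ by (3). ■

The main theorem comes next.

**Theorem 6** *If $F$ is absolutely continuous, then with probability one*

$$\sup_{K\subseteq\mathbb{R}^d}|SS_n(K)-SS(K;F)|\xrightarrow[n\to\infty]{}0 .$$

*In particular (1) holds, even with the supremum taken over both $x$ and $y$.*

**Proof.** For each integer $k\ge1$, partition $\mathbb{R}^d$ into a grid of half-open cubes of diameter $1/k$. The products of $d+1$ such cubes partition $E$; call them $k$-cells. By the strong law of large numbers, almost surely $F_n(J)\to F(J)$ for all the countably many cubes $J$ of all these grids. Fix a sample sequence with this property, and put $\mu_n=F_n^{d+1}$.

Taking products, $\mu_n(Q)\to\mu(Q)$ for every cell $Q$. For each $k$, dominated convergence gives

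$$\Delta_{n,k}:=\sum_{k\text{-cells }Q}\big(\mu(Q)-\mu_n(Q)\big)^+\xrightarrow[n\to\infty]{}0,$$

since the terms are bounded by $\mu(Q)$. Every union $B$ of $k$-cells satisfies $\mu_n(B)-\mu(B)=\mu(E\setminus B)-\mu_n(E\setminus B)\le\Delta_{n,k}$.

Now take any $K$ and any $0<\varepsilon<1$. Let $(C,t)$ be either $(A_K,\,1+\varepsilon)$ or $(E\setminus A_K,\,1-\varepsilon)$, and let $B$ be the union of the $k$-cells that meet $C$. Then

$$C\subseteq B\subseteq T_t^{-1}C\,\cup\,\{\varepsilon\rho<1/k\}. \tag{4}$$

To see the second inclusion, let $v\in B$ satisfy $\varepsilon\rho(v)\ge1/k$. The cell of $v$ contains some $w\in C$, and Lemma 3 applies to $v$ and $w$. In the first case $S[w]$ covers $K$, and so does the larger simplex $S[T_tv]$. In the second case $S[w]$ fails to cover $K$, and so does the smaller simplex $S[T_tv]$. Either way $T_tv\in C$.

By (4),

$$\mu_n(C)\le\mu_n(B)\le\mu(B)+\Delta_{n,k}\le\mu(C)+\delta(t)+\mu(\varepsilon\rho<1/k)+\Delta_{n,k}.$$

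The two choices of $C$ bound $\mu_n(A_K)-\mu(A_K)$ from above and from below, and none of the error terms depends on $K$. Therefore

$$\sup_K|SS(K;F_n)-SS(K;F)|\le\Delta_{n,k}+\mu(\varepsilon\rho<1/k)+\delta(1+\varepsilon)+\delta(1-\varepsilon). \tag{5}$$

Take the upper limit as $n\to\infty$. Then let $k\to\infty$, using (3), and finally $\varepsilon\to0$, using Lemma 4. This shows that the left side of (5) tends to zero. By Remark 2, $SS(K;F_n)$ may be replaced by $SS_n(K)$. ■

## 5 APPLICATION TO CLUSTERING

For hierarchical clustering, López and Romo (2010) compute similarities with respect to a mixture

$$G_n=\alpha\,N(\hat m_n,\hat\Sigma_n)+(1-\alpha)F_n,$$

where $\alpha\in[0,1]$ is fixed and $\hat m_n$, $\hat\Sigma_n$ are the sample mean and covariance matrix. Statement (1) does not cover this estimator, but the proof above does.

**Corollary 7** *Let $F$ be absolutely continuous with finite second moments, mean $m$ and covariance matrix $\Sigma$, and let $G=\alpha N(m,\Sigma)+(1-\alpha)F$. Then with probability one*

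$$\sup_{x,y\in\mathbb{R}^d}|SS(x,y;G_n)-SS(x,y;G)|\xrightarrow[n\to\infty]{}0 .$$

**Proof.** Since $F$ gives no mass to hyperplanes, $\Sigma$ is nonsingular and $G$ is absolutely continuous. Almost surely $\hat m_n\to m$ and $\hat\Sigma_n\to\Sigma$, so the fitted normal densities converge uniformly on bounded sets. Hence, almost surely, $G_n(J)\to G(J)$ for every grid cube $J$. Convergence on cubes is the only property of the probability measures $F_n$ used to show that the left side of (5) tends to zero, so that argument applies to $G_n$ and $G$. ■

Under these assumptions, the largest difference between an entry of the $n\times n$ similarity matrix and its value under $G$ tends to zero almost surely.

## 6 CONCLUSION

For every absolutely continuous distribution, uniform strong consistency of the simplicial similarity follows from the inclusion (4) and the convergence of the frequencies of cubes. Apart from measurability, the only property of the event "the simplex covers $x$ and $y$" that matters is that it is preserved when the simplex grows. For this reason the proof needs no continuity in $x$, no tail estimate in $x$, no moment inequality and no previously established uniform law of large numbers.
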